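# Nearest Neighbors for Path-Based Clustering: Sharp Thresholds, Hubs, and Polynomial Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast algorithm of Little, Maggioni and Murphy computes the longest-leg path distance (LLPD) inside a $k$-nearest neighbors graph. It relies on the fact that, for $n$ points on a manifold, $k=O(\log n)$ neighbors preserve the LLPD. We determine how far this fact extends. For a single Gaussian cluster in dimension $D\gg\log n$, the least sufficient $k$ is $n^{\alpha+o(1)}$, where $\alpha=(3\sqrt3-2)/12\approx0.266$. If the same points are normalized to unit length, it drops to $(1+o(1))\log n/(2\log\log n)$. Polynomially many neighbors can also be necessary for a thin tube around a line segment, even if a relative error of $11\%$ is allowed. On a fixed closed manifold of dimension $d\ge2$, the least sufficient $k$ is asymptotically between $\log_2 n/(2d)$ and $\log_2 n/(2d-2)$. Earlier upper bounds grew exponentially with $d$.

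## 1 Introduction

Euclidean distance is a poor guide to clusters that are long or curved. The *longest-leg path distance* (LLPD) instead regards two points as close when some path through the data joins them in short steps. Little, Maggioni and Murphy (2020) proved that spectral clustering with the LLPD recovers clusters lying near low-dimensional sets, in the presence of many high-dimensional outliers.

To make the method scale, they replace the complete graph on the data by the Euclidean $k$-nearest neighbors graph. This changes no LLPD precisely when that graph contains the minimal spanning tree (MST). Their Section 6.1 justifies the choice $k=O(\log n)$ by a theorem of González-Barrios and Quiroz (2003), and their quasilinear running time requires $k$ to be small.

That theorem concerns a fixed distribution in a fixed dimension, while the method is intended for noisy, high-dimensional data. In this article we study the least sufficient number of neighbors, denoted $k_*$, in both settings.

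### 1.1 Summary of Results

This article makes three contributions.

First, we find the *exact polynomial growth rate of $k_*$ under high-dimensional Gaussian noise*. A nearest neighbors graph that preserves the LLPD must have about $n^{1.266}$ edges. The cause is the small fluctuation in the norms of the noise vectors. Once it is removed, $k_*$ is sublogarithmic, and we find its leading constant.

Second, we construct a *polynomial lower bound within the data model of Little, Maggioni and Murphy*. It has one cluster, intrinsic dimension one and no outliers, and it applies to approximate LLPD.

Finally, we determine *the constant in $k_*\asymp\log n$ on closed manifolds, up to a factor $d/(d-1)$*. The constant decays like $1/d$, and our bounds on it do not involve the sampling density.

**Article outline.** Section 2 reviews earlier work and Section 3 states the results. Sections 4, 5 and 6 treat Gaussian noise, tubes and manifolds. Section 7 lists open questions.

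### 1.2 Notation

| Symbol | Meaning |
|---|---|
| $X\subset\mathbb R^D$ | Data, consisting of $n$ points |
| $L$ | $\log n$ |
| $\rho_G$, $\rho_{\ell\ell}$ | LLPD in a graph $G$, and in the complete graph |
| $N(x,y)$ | Number of $z\in X\setminus\{x\}$ with $\lVert z-x\rVert<\lVert y-x\rVert$ |
| $G_k$ | Symmetric $k$-nearest neighbors graph |
| $k_*$ | Least $k$ with $\rho_{G_k}=\rho_{\ell\ell}$ |
| $B_r(x)$ | Ball of radius $r$ about $x$ |
| $a\wedge b$ | Minimum of $a$ and $b$ |
| w.h.p. | With probability tending to $1$ as $n\to\infty$ |

## 2 Background

### 2.1 Background on LLPD

**Definition 2.1.** For a graph $G$ on $X$, let $\rho_G(x,y)$ be the minimum, over paths from $x$ to $y$ in $G$, of the Euclidean length of the longest edge. It is infinite if there is no path. The graph $G_k$ joins $x$ and $y$ when $N(x,y)\wedge N(y,x)<k$.

We assume that pairwise distances are distinct. This holds almost surely in our models; on a manifold it holds for all distances below a fixed radius, which are the only ones we use.

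An edge $xy$ belongs to the MST if and only if no path of shorter edges joins $x$ to $y$, and every LLPD is attained along the MST (Hu, 1961). Hence $\rho_G=\rho_{\ell\ell}$ if and only if $G$ contains the MST, and
$$k_*=1+\max_{xy\in\mathrm{MST}}\big(N(x,y)\wedge N(y,x)\big).\tag{2.1}$$

### 2.2 Bounds on the Number of Neighbors

González-Barrios and Quiroz (2003) proved $k_*=O(\log n)$ for regular distributions with compact connected support. They proposed large values of $k_*$ as evidence of several clusters. Groisman et al. (2022), Chu et al. (2020), and Little, McKenzie and Murphy (2022) proved logarithmic bounds for power-weighted path distances, which also bound $k_*$. Their constants grow exponentially with the intrinsic dimension; see Section 6.3. We know of no earlier superlogarithmic lower bound for Gaussian or tube data.

A logarithmic lower bound in the plane follows from the connectivity threshold of $G_k$ (Xue and Kumar, 2004; Balister et al., 2005). Section 6 adapts methods from that literature. In particular, the combination of a tiling, an isoperimetric bound on an empty region, and two crowded regions is taken from Walters (2012).

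### 2.3 Distances in High Dimension

High-dimensional samples often contain *hubs*, points that are near neighbors of very many others (Radovanović et al., 2010). The decomposition of squared distances into vertex terms and a pair term, used in Section 4, is classical in this context; see Newman and Rinott (1985). High-dimensional geometric graphs have been studied by exploration (Penrose, 1996) and through the spectrum of the cap-averaging operator (Liu et al., 2023). Lemma 4.2 draws on both ideas.

## 3 Major Contributions

### 3.1 Motivating Example

By (2.1), $k_*$ is large when two points each have many closer neighbors, yet no path of shorter edges joins them. In low dimension, this requires a wide empty region around one group of neighbors, which is exponentially unlikely in the size of the group.

In high dimension no such region is needed. Two Gaussian points of unusually small norm each attract many neighbors, and those neighbors are far from one another. The result is two large stars whose shortest link is the edge between their centers. Neither center ranks the other highly.

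### 3.2 Data Models and Assumptions

We consider four models as $n\to\infty$.

- **Gaussian data.** Here $D/\log n\to\infty$ and $x_i=\xi_i+g_i$, with $g_i$ independent standard Gaussian vectors in $\mathbb R^D$. The $\xi_i$ are arbitrary deterministic points of diameter $o((D\log n)^{1/4})$, for example all zero.
- **Normalized data.** Here $D/\log n\to\infty$ and $x_i=g_i/\|g_i\|$.
- **Tube data.** The points are independent and uniform on the $\tau$-neighborhood of a unit segment in $\mathbb R^D$. This is the LDLN model of Little, Maggioni and Murphy with one cluster, $d=1$ and no outliers.
- **Manifold data.** The points are drawn independently from a continuous positive density on a smooth, compact, connected $d$-dimensional submanifold of $\mathbb R^D$ without boundary. The manifold and density are fixed, and $d\ge2$.

### 3.3 Overview of Main Results

**Theorem 3.1.** *For Gaussian data, in probability,*
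$$\frac{\log k_*}{\log n}\longrightarrow\alpha:=\frac{3\sqrt3-2}{12}=0.2663\ldots$$

**Theorem 3.2.** *For normalized data, in probability,*
$$k_*\cdot\frac{2\log\log n}{\log n}\longrightarrow1.$$

Gaussian norms are all $(1+o(1))\sqrt D$, so the two models differ very little. The first theorem also shows that a test for clusters which compares $k_*$ with $\log n$ rejects a single high-dimensional Gaussian.

Since all distances in these models are nearly equal, the two theorems concern exact LLPD, or equivalently the single linkage dendrogram. The next result gives an error of constant relative size.

**Theorem 3.3.** *For every $1<\gamma<\sqrt5/2$ there is $\beta>0$ with the following property. If $D\to\infty$ and $D\le\beta\log n$, there is a radius $\tau\le n^{-0.9}$ for which tube data w.h.p. contain distinct points $x,y$ with*
$$\rho_{G_k}(x,y)\ge\gamma\,\rho_{\ell\ell}(x,y)\qquad\text{for all }k\le e^{\beta D}.$$
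*Conversely, for every $\tau>0$ and $D$, tube data satisfy $k_*\le\lceil3^{D+1}\log n\rceil$ w.h.p.*

Taking $D=\lfloor\beta\log n\rfloor$ makes the lower bound a power of $n$. The tube is much thinner than the scale $n^{-1/(d+1)}=n^{-1/2}$ allowed in the proof of the main corollary of Little, Maggioni and Murphy (2020, Section 5.2).

**Theorem 3.4.** *For manifold data and every $\epsilon>0$, w.h.p.*
$$(1-\epsilon)\frac{\log_2n}{2d}\le k_*\le(1+\epsilon)\frac{\log_2n}{2d-2}.$$

**Remark 3.5.** These results concern the nearest neighbors graph and the worst pair of points. They are not lower bounds for every LLPD algorithm, and they do not assert that the final cluster labels are wrong.

We use the following standard fact several times. An event for $m$ independent points has probability at most $e\sqrt m$ times its probability for a Poisson sample of mean $m$. We refer to this as *de-Poissonization*.

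## 4 Analysis of High-Dimensional Noise

Throughout this section $D/L\to\infty$. We first study geometric graphs on the sphere, then prove Theorems 3.1 and 3.2.

### 4.1 Supporting Lemmata

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^D$. Given a threshold $c$, let $\mathrm{Cap}(x)=\{z:\langle x,z\rangle>c\}$ and $p=\mu(\mathrm{Cap}(x))$. Call $x,y$ *nearly orthogonal* if $|\langle x,y\rangle|\le3\sqrt{L/D}$. The following estimates are proved in Appendix A.

**Lemma 4.1.** *The following hold for large $n$, with uniform error terms.*

1. *If $c\ge0$, then $p\le e^{-Dc^2/2}$. If also $c=O(\sqrt{L/D})$, then $p=e^{-Dc^2/2}n^{o(1)}$.*
2. *W.h.p. all pairs among $n$ independent uniform points are nearly orthogonal. If $n^{-2}\le p\le1/2$ and $x,y$ are nearly orthogonal, then $\mu(\mathrm{Cap}(x)\cap\mathrm{Cap}(y))\le p^2n^{o(1)}$.*
3. *If $p\ge1/n$, then every Borel set $U$ satisfies*
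$$\int_U\mu(\mathrm{Cap}(z)\setminus U)\,d\mu(z)\ge\frac p2\,\mu(U)(1-\mu(U)).$$

The next lemma says that two components must meet unless one of them covers very little of the sphere.

**Lemma 4.2.** *Let $Y$ consist of $m$ independent uniform points, where $n^{1/4}\le m\le n$ and $mp\ge32$. Fix unit vectors $x,y$, and join two points when their inner product exceeds $c$. Let $C_x$ be the component of $x$ in $Y\cup\{x\}$, and let $U_x=\bigcup_{z\in C_x}\mathrm{Cap}(z)$. Define $C_y,U_y$ likewise. For large $n$, with probability at least $1-n^{-4}$, either $C_x$ and $C_y$ share a point of $Y$, or*
$$m\big(\mu(U_x)\wedge\mu(U_y)\big)\le160L.$$
*The second alternative is impossible if $mp>160L$.*

*Proof.* First let $Y$ be Poisson with intensity $m\mu$. We explore $C_x$ using a queue of disjoint regions, starting with $\mathrm{Cap}(x)$. Each region $R$ is scanned in time $m\mu(R)$, along a measure-preserving parametrization chosen when $R$ is created.

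Let $z_t$ be the location scanned at time $t$, and $U_t$ the union of the regions created strictly before $t$. When $z_t\in Y$, append $\mathrm{Cap}(z_t)\setminus U_t$ to the queue. The exploration ends at time $T=m\mu(U_x)$.

Each region is determined by the past and is disjoint from the earlier regions. The discovery times therefore form a rate-one Poisson process $\Pi$, which we continue independently after $T$. Define the predictable process
$$q_t=p^{-1}\mu(\mathrm{Cap}(z_t)\setminus U_t)\in[0,1],$$
with $q_t=0$ after $T$. A discovery at time $t$ adds measure $pq_t$, so
$$\int q\,d\Pi\le\frac{\mu(U_x)}p\le\frac T{32}.$$
Since $U_t\subset U_x$, Lemma 4.1(3) gives
$$\int q\,dt\ge\frac T2\,(1-\mu(U_x)).$$

The exponential martingale of $\Pi$ shows that $\exp\big(\int(1-e^{-q})\,dt-\int q\,d\Pi\big)$ has mean one. Also $1-e^{-q}\ge q/2$. Thus, except with probability $n^{-5}$,
$$\frac12\int q\,dt-\int q\,d\Pi\le5L.$$
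If $\mu(U_x)\le3/4$, the left side is at least $T/32$, so $T\le160L$. Otherwise $C_x$ contains at least $\Pi([0,3m/4])$ points of $Y$.

Except with probability $e^{-\Omega(m)}$, we have $\Pi([0,3m/4])\ge2m/3$ and $|Y|<4m/3$. The same reasoning applies to $y$. Hence if neither set is small, the components share a point of $Y$. De-Poissonization completes the proof. ∎

### 4.2 Distances Between Gaussian Points

Let $\theta_i=g_i/\|g_i\|$, and define
$$u_i=\frac{D-\|g_i\|^2}{\sqrt{2DL}},\qquad w_{ij}=\sqrt{\frac{2D}L}\,\langle\theta_i,\theta_j\rangle,\qquad t_{ij}=\frac{2D-\|x_i-x_j\|^2}{\sqrt{2DL}}.$$
Short edges have large $t_{ij}$, and hubs have large $u_i$. The $u_i$ are independent of the directions. Let $t^0_{ij}$ denote $t_{ij}$ computed from the $g_i$ in place of the $x_i$.

By the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1), $u_i$ satisfies a large deviation principle with speed $L$ and rate $u^2/2$. By Lemma 4.1(1) and symmetry, $w_{ij}$ satisfies one with rate $w^2/4$. Independence and the contraction principle give, for fixed $s>0$ and $(a_1,a_2,a_3)\ne0$,
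$$\mathbb P(a_1u_i+a_2u_j+a_3w_{ij}>s)=n^{-s^2/(2a_1^2+2a_2^2+4a_3^2)+o(1)}.\tag{4.1}$$

In particular, w.h.p. all $u_i$ and $w_{ij}$ are bounded by a constant. We have the identity
$$t^0_{ij}=u_i+u_j+\frac{\|g_i\|\|g_j\|}D\,w_{ij}.$$
If the $\xi_i$ have diameter $\Delta$, then w.h.p. they change every squared distance by $O(\Delta^2+\Delta\sqrt L)=o(\sqrt{DL})$. So w.h.p., uniformly over pairs,
$$t_{ij}=t^0_{ij}+o(1)=u_i+u_j+w_{ij}+o(1).\tag{4.2}$$

Given $\theta_i$, the variables $u_l+w_{il}$ for $l\ne i$ are independent and identically distributed. By (4.1) and Chernoff's bound, for each fixed $0<s<\sqrt6$, w.h.p.
$$\#\{l\ne i:u_l+w_{il}>s\}=n^{1-s^2/6+o(1)}\qquad\text{for all }i.\tag{4.3}$$
Thus $N(x_i,x_j)$ is governed by $t_{ij}-u_i$.

The extremal edge will have $u_i\approx u_j\approx a$ and $w_{ij}\approx b$, where
$$a=\frac{\sqrt3+1}2,\qquad b=\sqrt3-1,\qquad s_*=a+b=\frac{3\sqrt3-1}2.$$
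These numbers satisfy
$$2a+b=2\sqrt3,\qquad2a-b=2,\qquad a^2+\frac{b^2}4=2,\qquad1-\frac{s_*^2}6=\alpha.$$

### 4.3 Lower-Bounding the Number of Neighbors

**Lemma 4.3.** *For fixed $t>2\sqrt3$, the graph with edges $\{ij:t^0_{ij}\ge t\}$ is a forest w.h.p.*

*Proof.* Fix a cycle of length $m\ge3$, and let $Q$ be the sum of $\|g_i-g_j\|^2$ over its edges. The Laplacian $\Lambda$ of the cycle has $\operatorname{tr}\Lambda=2m$ and $\operatorname{tr}\Lambda^2=6m$. Hence $Q=\sum_l\lambda_lZ_l^2$ for independent standard normal $Z_l$, with
$$\lambda_l\ge0,\qquad\sum\lambda_l=2mD,\qquad\sum\lambda_l^2=6mD.$$
Laurent and Massart (2000, Lemma 1) show that $\mathbb P(Q\le\mathbb EQ-z)\le\exp(-z^2/(4\sum\lambda_l^2))$ for $z>0$. If the cycle is present, then $Q\le2mD-mt\sqrt{2DL}$, which has probability at most $n^{-mt^2/12}$. The expected number of cycles is therefore at most $\sum_{m\ge3}n^{m(1-t^2/12)}\to0$. ∎

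*Proof of the lower bound in Theorem 3.1.* Fix a small $\epsilon>0$. W.h.p. there are $n^{1-(a-2\epsilon)^2/2+o(1)}$ indices with $u_i\in[a-2\epsilon,a-\epsilon]$. The exponent is positive because $a^2<2$.

Condition on the $u_i$. Among these indices, the expected number of pairs with $w_{ij}\in[b+5\epsilon,b+6\epsilon]$ is $n^{\kappa+o(1)}$, where
$$\kappa=2-(a-2\epsilon)^2-\frac{(b+5\epsilon)^2}4=\Big(4a-\frac{5b}2\Big)\epsilon-O(\epsilon^2)>0.$$
The $w_{ij}$ are pairwise independent by rotation invariance. So Chebyshev's inequality gives such a pair $i,j$ w.h.p.

By (4.2), $t_{ij}\ge2\sqrt3+\epsilon-o(1)$. A path of shorter edges from $x_i$ to $x_j$ would close a cycle on which $t^0\ge2\sqrt3+\epsilon/2$. Lemma 4.3 excludes this, so $x_ix_j$ is an MST edge.

Both $t_{ij}-u_i$ and $t_{ij}-u_j$ are at most $s_*+5\epsilon+o(1)$. Hence (4.2) and (4.3) give
$$N(x_i,x_j)\wedge N(x_j,x_i)\ge n^{1-(s_*+6\epsilon)^2/6-o(1)}.$$
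Apply (2.1) and let $\epsilon\to0$. ∎

### 4.4 Upper-Bounding the Number of Neighbors

Just beyond the range of Lemma 4.3, a set of hubs becomes connected and provides a detour between any two points.

*Proof of the upper bound in Theorem 3.1.* Fix a small $\epsilon>0$. Let $h=2/\sqrt3$ and $H=\{l:u_l\ge h\}$. W.h.p. $|H|=n^{1/3+o(1)}$. The condition $w>h-\epsilon$ defines caps of measure $p=n^{-(h-\epsilon)^2/4+o(1)}$. Since $h^2/4=1/3$, the product $|H|p$ is at least a positive power of $n$.

Condition on the $u_l$, and apply Lemma 4.2 to each pair $\theta_i,\theta_j$, with $Y=\{\theta_l:l\in H\setminus\{i,j\}\}$. W.h.p. every pair is joined by a path with $w>h-\epsilon$ on all edges, whose interior is nonempty and lies in $H$. By (4.2), every MST edge therefore satisfies
$$t_{ij}\ge(u_i\wedge u_j\wedge h)+2h-2\epsilon.\tag{4.4}$$
By (4.1) and a union bound, w.h.p. all pairs also satisfy
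$$a(u_i+u_j)+\frac b2w_{ij}\le4+\epsilon,\tag{4.5}$$
since each fails with probability $n^{-(4+\epsilon)^2/8+o(1)}$.

Consider an MST edge with $u_i\le u_j$. If $u_i\le h$, then (4.4) gives $t_{ij}-u_i\ge2h-2\epsilon>s_*$.

If $u_i>h$, then (4.4) gives $t_{ij}\ge2\sqrt3-2\epsilon$. Substituting (4.2) into (4.5) and using $2a-b=2$ gives $u_i+u_j+bt_{ij}/2\le4+2\epsilon$. Hence
$$t_{ij}-u_i\ge\Big(1+\frac b4\Big)t_{ij}-2-\epsilon\ge s_*-4\epsilon.$$

In both cases (4.2) and (4.3) give $N(x_i,x_j)\le n^{1-(s_*-5\epsilon)^2/6+o(1)}$. Apply (2.1) and let $\epsilon\to0$. ∎

### 4.5 The Effect of Normalization

*Proof of Theorem 3.2.* For sample points $x,y$, let $p_{xy}$ be the measure of a cap with threshold $\langle x,y\rangle$. These variables are uniform on $[0,1]$ and pairwise independent. W.h.p. all pairs of sample points are nearly orthogonal. Fix $0<\epsilon<1/4$.

*Upper bound.* Let $k=\lceil(1+2\epsilon)L/(2\log L)\rceil$. Call $xy$ *missed* if it is in the MST but not in $G_k$.

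The endpoints of an MST edge have no closer neighbor in common. So for a missed edge, at least $2k$ other points lie in a set of measure at most $2p_{xy}$. The expected number of missed edges with $np_{xy}\le L^\epsilon$ is thus at most
$$nL^\epsilon\Big(\frac{eL^\epsilon}k\Big)^{2k}=n^{1-(1+2\epsilon)(1-\epsilon)+o(1)}\to0.$$

For each pair with $np_{xy}>L^\epsilon$, condition on $x,y$ and apply Lemma 4.2 to the other $m=n-2$ points, with $p=p_{xy}$. W.h.p. its conclusion holds for all these pairs. If $xy$ is missed, the components do not meet, so we may assume $m\mu(U_x)\le160L$. In particular $p=O(L/n)$.

However, $U_x$ contains $k$ caps with nearly orthogonal centers. By Lemma 4.1(2),
$$m\mu(U_x)\ge m\big(kp-k^2p^2n^{o(1)}\big)\ge\tfrac12kL^\epsilon>160L.$$
This is a contradiction, so w.h.p. no edge is missed.

*Lower bound.* Let $k=\lfloor(1-\epsilon)L/(2\log L)\rfloor$, and let $\Gamma$ be the graph of pairs with $p_{xy}<p:=1/(2n)$. An edge of $\Gamma$ that lies on no cycle of $\Gamma$ belongs to the MST.

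A given $j$-cycle is present, with nearly orthogonal vertices, with probability at most $p^{j-2}\cdot p^2n^{o(1)}$. To see this, reveal a path on $j-1$ vertices and apply Lemma 4.1(2) to the last vertex. Summing over cycles and using Markov's inequality, w.h.p. fewer than $n^{\epsilon/4}$ edges of $\Gamma$ lie on cycles.

By Chebyshev's inequality, w.h.p. the first half of the sample has at least $n/40$ pairs with $p/2<p_{xy}<p$. W.h.p. all degrees in $\Gamma$ are at most $L$. We can therefore choose $M=\lceil n^{1-\epsilon/2}\rceil$ vertex-disjoint such pairs, using only the first half.

Place a cap of measure $p/2$ about each of the $2M$ endpoints, and delete all overlaps. By Lemma 4.1(2), each trimmed cap has measure at least $p/4$.

The second half of the sample can be coupled to contain, w.h.p., a Poisson sample of mean $n/3$. Independently for the $M$ pairs, both trimmed caps receive at least $k$ Poisson points with probability at least
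$$e^{-2}(24k)^{-2k}\ge e^{-2}n^{-1+\epsilon}.$$
W.h.p. this happens for at least $n^{\epsilon/3}$ pairs. None of them is an edge of $G_k$, and at least one lies on no cycle of $\Gamma$. Thus $k_*>k$. ∎

## 5 Lower Bounds in the LDLN Data Model

In a uniform tube, the role of hubs is played by the rare points near the axis. A thin tube has so many independent sections that one of them contains two such points at the right spacing.

*Proof of Theorem 3.3.* Choose $0<\eta\le1/20$ so small that
$$r_0:=\sqrt{\tfrac14+(1-2\eta)^2}\ge\gamma(1+7\eta).$$
Set $\beta=\eta/5$ and $\nu=e^{\eta(D-1)/4}$.

Rescale the tube to have radius $1$ and axis length $1/\tau$, and take a Poisson sample of mean $n$. Choose $\tau$ so that the cylindrical part has $\nu$ expected points per unit length. The two ends together have at most the volume of a cylinder of length $2$. Hence $1/\tau\ge n/\nu-2\ge n^{0.9}$.

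Call a point *outer* if its distance from the axis exceeds $1-\eta$. Divide the cylinder into windows of length $7$, and give each window the axial coordinate range $[-3,4]$. Let $I=[-\eta,0]$ and $J=[1+3\eta,1+4\eta]$. Call a window *good* if:

1. It contains exactly two points $x,y$ that are not outer. They lie within $\eta$ of the axis, with axial coordinates in $I$ and $J$ respectively.
2. Its outer points are at mutual distance at least $\sqrt5/2$.
3. At least $\eta\nu/2$ outer points have axial coordinate in $I$, and likewise for $J$.

*A good window exists.* Condition 1 has probability
$$(\nu\eta^D)^2\exp\big(-7\nu(1-\eta)^{D-1}\big)\ge\tfrac12\eta^{2D}\ge\tfrac12n^{-0.1}.$$
Conditions 2 and 3 involve only outer points, so they are independent of condition 1. Condition 3 holds with probability $1-o(1)$ because $\nu\to\infty$.

If two outer points violate condition 2, their transverse unit directions have inner product at least $(1-\eta)^2-5/8>1/4$. The bound $p\le e^{-Dc^2/2}$ on caps holds in every dimension. So the expected number of violating pairs is at most $49\nu^2e^{-(D-1)/32}\to0$.

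The windows are independent, so the probability that none is good is $\exp(-\Omega(n^{0.8}))$. This remains negligible after de-Poissonization.

*A good window forces an error.* We have $1+3\eta\le\|x-y\|\le1+7\eta$. The points in condition 3 are within $1+2\eta$ of $x$ and of $y$ respectively. Thus $xy\notin G_k$ for $k\le e^{\beta D}\le\eta\nu/2$.

Suppose a simple path from $x$ to $y$, other than the edge $xy$, has all legs shorter than $r_0<\sqrt5/2$. Its first two steps stay in the window. The first reaches an outer point $v$, and by condition 2 the second reaches $y$.

But $v$ is at axial distance at least $1/2$ from one of $x,y$, and at transverse distance at least $1-2\eta$ from both. One of the two legs therefore has length at least $r_0$, a contradiction. Hence
$$\rho_{G_k}(x,y)\ge r_0\ge\gamma\|x-y\|\ge\gamma\rho_{\ell\ell}(x,y).$$

*The converse.* This is the standard empty-ball argument. Let $P$ be the sampling law. Condition on $x,y$, and let $z$ be their midpoint and $r=\|x-y\|$. The tube is convex, so dilation about $z$ gives
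$$P(B_r(x))\le P(B_{3r/2}(z))\le3^DP(B_{r/2}(z)).$$
If $xy$ is an MST edge, the open ball $B_{r/2}(z)\subset B_r(x)$ contains no sample point. The probability that this holds and $N(x,y)\ge k$ is at most $(1-3^{-D})^k$. For $k\ge3^{D+1}L$ this is at most $n^{-3}$, and a union bound over pairs finishes the proof. ∎

## 6 Analysis of Manifold Data

Let $P$ be the sampling law, and let $|\cdot|$ be Lebesgue measure on $\mathbb R^d$, normalized so that the unit ball has volume one.

We work in charts. Take the part of the manifold within a fixed multiple of $r$ from a point, project it onto the tangent space there, and dilate by $1/r$. As $r\to0$, distances measured in units of $r$ shrink by a factor $1-o(1)$. The law $P$ becomes a multiple of Lebesgue measure, up to a factor $1+o(1)$. Both estimates are uniform in the base point.

### 6.1 Lower-Bounding the Number of Neighbors

*Proof of the lower bound in Theorem 3.4.* We may assume $\epsilon<1$. Let $k=\lfloor(1-\epsilon)\log_2n/(2d)\rfloor$. For small $\eta>0$, define two approximate half-balls facing away from each other:
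$$A=\{z:\|z\|\le1-4\eta,\ z_1\le-4\eta\},\qquad A'=e_1-A.$$
Take a Poisson sample of mean $n$, and scale a chart so that $B_2(0)$ has $2k$ expected points. Consider the event that $B_2(0)$ contains exactly one point $x\in B_\eta(0)$, one point $y\in B_\eta(e_1)$, $k$ points in each of $A$ and $A'$, and nothing else.

On this event $1-2\eta\le\|x-y\|\le1+2\eta$. The points of $A$ are within $1-3\eta$ of $x$, and those of $A'$ are within $1-3\eta$ of $y$. So $xy\notin G_k$. Every other edge leaving $A\cup\{x\}$ has length at least $1+3\eta$, so $xy$ is in the MST. These comparisons have slack $\eta$, so they survive the distortion of the chart.

By Stirling's formula, the event has probability
$$e^{-2k}\,\frac{(2k|A|2^{-d})^{2k}}{(k!)^2}\,e^{o(k)}=(2|A|)^{2k}\,4^{-dk}e^{o(k)}.$$
Since $2|A|\to1$ as $\eta\to0$, this is at least $n^{-1+\epsilon/2}$ for small $\eta$. There are $\Omega(n/L)$ disjoint charts. The probability that the event fails in all of them is $\exp(-\Omega(n^{\epsilon/2}/L))$, and de-Poissonization gives $k_*>k$ w.h.p. ∎

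### 6.2 Upper-Bounding the Number of Neighbors

*Proof of the upper bound in Theorem 3.4.* W.h.p. every MST edge has length at most $C(L/n)^{1/d}$, for a constant $C$ (Little, Maggioni and Murphy, 2020, Section 4.1). The expected number of pairs this close is $O(nL)$.

Condition on such a pair $x,y$, and put $r=\|x-y\|$. Fix $0<\eta<1/100$ and $R=10^d+1$. Use the chart of radius $R+4$ centered at $x$, and tile it by cubes of diameter $\eta$.

Suppose that $xy$ is in the MST but not in $G_k$. In the graph of edges shorter than $r$, the components $C_x$ and $C_y$ are then distinct. Define three unions of cubes:

- $A$ consists of the cubes containing a point counted by $N(x,y)$;
- $A'$ consists of the cubes containing a point counted by $N(y,x)$;
- $E$ consists of the cubes in $B_{R+3}(0)$ containing no sample point.

These sets are disjoint, and $|A|,|A'|\le(1+\eta)^d$. We claim that, after exchanging $A$ and $A'$ if necessary,
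$$|A\cup E|\ge\big(|A|^{1/d}+1-3\eta\big)^d.\tag{6.1}$$

*Case 1: one component, say $C_x$, lies in $B_{R+1}(0)$.* Let $K\supset A$ be the union of the cubes meeting $C_x$. Any other cube that meets the $(1-3\eta)$-neighborhood of $K$ is empty, since a sample point in it would belong to $C_x$. By the Brunn–Minkowski inequality,
$$|E|\ge\big(|K|^{1/d}+1-3\eta\big)^d-|K|.$$
The right side increases with $|K|$, so (6.1) follows.

*Case 2: both components leave $B_{R+1}(0)$.* For each $j=2,\dots,R$, both come within $1/2$ of the sphere $\partial B_j(0)$. On that sphere, the distance to $C_x$ thus takes a value at most $1/2$ and a value at least $1/2-o(1)$.

The sphere is connected because $d\ge2$, so this distance lies in $[0.4,0.5]$ at some point. Every sample point is at least $0.4$ from that point, and the ball of radius $0.3$ about it lies in $E$. These balls are disjoint for different $j$. Hence $|E|\ge(R-1)(0.3)^d=3^d$, which implies (6.1).

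The number of possible triples $(A,A',E)$ depends only on $d$ and $\eta$. Fix one satisfying (6.1), and set
$$T=P(A\cup E),\qquad v=\frac T{2P(A)},\qquad v'=1+\frac T{2P(A')}.$$
By (6.1), $v\ge1$. Give each of the other $n-2$ points weight $v$ in $A$, weight $v'$ in $A'$, weight $0$ in $E$, and weight $1$ elsewhere. Each weight has mean one.

Apply Markov's inequality to the product of the weights. The probability that $A$ and $A'$ each contain at least $k$ points while $E$ is empty is at most $(vv')^{-k}$. Using (6.1) and the inequality $s/(s+c)^2\le1/(4c)$,
$$\frac1{vv'}\le(1+o(1))\frac{4|A||A'|}{|A\cup E|^2}\le(1+o(1))\,4^{1-d}\Big(\frac{1+\eta}{1-3\eta}\Big)^d.$$
Take $k=\lfloor(1+\epsilon)\log_2n/(2d-2)\rfloor$ and $\eta$ small. Each pair then contributes $O(n^{-1-\epsilon/2})$, and the sum over pairs tends to zero. ∎

### 6.3 Comparison with Existing Estimates

The best earlier bound that we know is due to Little, McKenzie and Murphy (2022). It preserves all $p$-weighted path distances, and hence the MST. For a density $f$, its constant in front of $\log n$ is proportional to
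$$\frac{f_{\max}}{f_{\min}}\Big(\frac4{4^{1-1/p}-1}\Big)^{d/2},$$
which is at least $(4/3)^{d/2}$ for every $p$. That argument uses one empty region between the endpoints of an edge.

Theorem 3.4 replaces this constant by $1/((d-1)\log4)$, because an MST edge forces an empty region around a whole component. The earlier bound has the advantage of explicit finite-sample constants. Ours takes $n\to\infty$ with $d$ fixed.

## 7 Conclusions and Future Directions

On closed manifolds, the logarithmic neighborhood size used for fast LLPD can be reduced to about $\log_2n/(2d)$ for large $d$, and no further. The logarithmic guarantee does not extend to high-dimensional tubes or to Gaussian noise, where polynomially many neighbors can be necessary.

Three questions remain. We have not determined the Gaussian exponent when $D$ is proportional to $\log n$. We do not know whether $\sqrt5/2$ is the largest possible error factor in Theorem 3.3. Finally, Theorem 3.2 shows that normalization removes the obstruction for one centered Gaussian cluster, and it is open whether a local correction of norms does the same near a curved set.

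## Appendix A. Proof of Lemma 4.1

(1) The upper bound is Lemma 2.2 of Ball (1997). For the lower bound, write a uniform point as $Z/\|Z\|$ with $Z$ standard Gaussian. Its first coordinate exceeds $c$ whenever
$$\sum_{j\ge2}Z_j^2\le D\qquad\text{and}\qquad Z_1>c\sqrt{D/(1-c^2)}.$$
These events are independent. The first has probability bounded away from zero. The second has probability $e^{-Dc^2/2}n^{o(1)}$, because $Dc^4=o(L)$.

(2) By (1), a given pair fails to be nearly orthogonal with probability at most $2n^{-9/2}$. This gives the first assertion.

For the second, (1) gives $0\le c\le2\sqrt{L/D}$. A point in both caps has inner product greater than $2c$ with $x+y$, and $\|x+y\|^2=2+o(1)$. The intersection therefore has measure at most $e^{-Dc^2(1-o(1))}=p^2n^{o(1)}$.

(3) Let $\mathcal Af(z)=p^{-1}\int_{\mathrm{Cap}(z)}f\,d\mu$, and let $W$ be one coordinate of a uniform point. We use the Funk–Hecke formula and Laplace's integral representation (Atkinson and Han, 2012, Chapter 2). They show that $\mathcal A$ acts on spherical harmonics of degree $j$ with eigenvalue $\mathbb E[P_j(W)\mid W>c]$, where
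$$P_j(s)=\mathbb E\big(s+i\sqrt{1-s^2}\,V\big)^j$$
and $V$ is one coordinate of a uniform unit vector in $\mathbb R^{D-1}$.

The expression in parentheses has modulus at most one. Hence $|P_j(s)|\le|s|+(D-1)^{-1/2}$ for $j\ge1$. By (1) and $p\ge1/n$,
$$\mathbb E\big[\,|W|\ \big|\ W>c\,\big]\le\tfrac14+2ne^{-D/32}=\tfrac14+o(1).$$
So $\mathcal A$ has norm at most $1/2$ on functions of mean zero. With $f=\mathbf 1_U-\mu(U)$,
$$\langle\mathbf 1_U,\mathcal A\mathbf 1_{U^c}\rangle=\|f\|_2^2-\langle f,\mathcal Af\rangle\ge\tfrac12\mu(U)(1-\mu(U)).\qquad∎$$

## References

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

P. Balister, B. Bollobás, A. Sarkar and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. *Adv. Appl. Probab.* 37, 2005.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

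T. Chu, G. Miller and D. Sheehy. Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. *SODA*, 2020.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

J. M. González-Barrios and A. J. Quiroz. A clustering procedure based on the comparison between the $k$ nearest neighbors graph and the minimal spanning tree. *Statist. Probab. Lett.* 62, 2003.

P. Groisman, M. Jonckheere and F. Sapienza. Nonhomogeneous Euclidean first-passage percolation and distance learning. *Bernoulli* 28, 2022.

T. C. Hu. The maximum capacity route problem. *Oper. Res.* 9, 1961.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

A. Little, M. Maggioni and J. M. Murphy. Path-based spectral clustering: guarantees, robustness to outliers, and fast algorithms. *J. Mach. Learn. Res.* 21, 2020. arXiv:1712.06206.

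A. Little, D. McKenzie and J. M. Murphy. Balancing geometry and density: path distances on high-dimensional data. *SIAM J. Math. Data Sci.* 4, 2022. arXiv:2012.09385.

S. Liu, S. Mohanty, T. Schramm and E. Yang. Local and global expansion in random geometric graphs. *STOC*, 2023.

C. M. Newman and Y. Rinott. Nearest neighbors and Voronoi volumes in high-dimensional point processes with various distance functions. *Adv. Appl. Probab.* 17, 1985.

M. D. Penrose. Continuum percolation and Euclidean minimal spanning trees in high dimensions. *Ann. Appl. Probab.* 6, 1996.

M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11, 2010.

M. Walters. Small components in $k$-nearest neighbour graphs. *Discrete Appl. Math.* 160, 2012. arXiv:1101.2619.

F. Xue and P. R. Kumar. The number of neighbors needed for connectivity of wireless networks. *Wireless Networks* 10, 2004.
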